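# EVERY WEIGHTING OF A SPARSE RANDOM GRAPH HAS BOUNDEDLY MANY OUTLIERS: SIZE GENERALIZATION FOR DEEP GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks (GNNs) for community detection are trained on graphs of one size and used on graphs of another. We justify this practice at bounded average degree, where detection requires unbounded depth and local limit arguments do not apply. The basis is a spectral theorem. With high probability, a sparse latent space graph has the following property: for *every* choice of edge weights, even one made after seeing the graph, only $O(1)$ eigenvalues exceed $1+\epsilon$ times the norm of the weights on the universal covering tree. When the weights are computed locally, we identify all of these eigenvalues and their eigenvectors. It follows that attention networks with logarithmic-depth spectral layers have a limiting risk, uniformly in their parameters. The error on a single training graph of bounded size therefore predicts the error on all larger graphs, however the network was trained. These networks detect communities down to the Kesten–Stigum threshold.

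## 1 INTRODUCTION

Supervised community detection replaces the design of an algorithm by training. A GNN is fitted to graphs with known communities and is then run on new graphs (Chen et al., 2019). The paper *Optimal community detection with graphical neural networks*, cited below as [OCD], studies a two-stage network that imitates orthogonal iteration and then refines the labels locally. It proposes to use the trained network off the shelf, and tests it on networks of different sizes. Its generalization theorem is narrower. The test graph must have the same size $n$ as the training graphs, the degrees must diverge, and the training set contains at least of order $n\log^4n$ graphs.

Transfer between sizes has been studied through graph limits (Ruiz et al., 2020; Le & Jegelka, 2023). Recent work treats learning from one graph (Keriven & Viegas, 2026) and looped networks (Wang et al., 2026). Community detection at bounded degree poses a different problem. In the symmetric stochastic block model (SBM), no algorithm of bounded radius beats guessing (Kanade et al., 2016). A successful network must amplify a few global directions by a factor of order $\sqrt n$, and the local limit of the graph does not say how many such directions exist.

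These directions are understood for particular matrices, including the non-backtracking matrix (Bordenave et al., 2018), linearized belief propagation (Liu et al., 2021) and the Bethe Hessian (Stephan & Zhu, 2024; Dong & McKenzie, 2026). For random regular graphs and lifts, Friedman (2008), Bordenave & Collins (2019) and Chen et al. (2024) compare the spectrum with that of the covering tree, and [DRBM] treats degree-regular block models. In these results the weights have a prescribed form. Attention weights do not: they depend on training, on the whole graph, and on the output of earlier global computations.

We ask three questions. (i) How many directions can an arbitrary weighting of a sparse random graph amplify? (ii) What are these directions? (iii) Does a network that uses them behave in the same way at all sizes?

The obstacle to (i) is that there are exponentially many weightings, whereas trace methods give polynomially small failure probabilities. We use an identity that writes the norm of an outlying eigenvector as a sum of correlations between different neighbors of a vertex. Many outliers would then let us predict the neighborhoods of deleted vertices from the rest of the graph. That event is unlikely enough to pay for a union bound over all weightings. The messages in the identity are those of Anantharaman & Sabri (2019). The argument also draws on the counting method of Backhausz & Szegedy (2019) and the local resampling of Huang & Yau (2024).

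**Contributions.**

- We bound the number of outliers by a constant, simultaneously for all matrix-valued weightings (Theorem 1). We know of no earlier bound of this kind, even for signings of an Erdős–Rényi graph.
- We determine the outliers and their eigenvectors for every local weighting that is bounded on trees, in every latent space model with a bounded kernel (Theorem 3).
- We prove generalization from one training graph to all larger sizes (Theorem 4), describe the outputs of convolutional networks of unlimited depth (Theorem 5), and locate the detection threshold (Theorem 6).

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The matrices $A$, $D$ and $J$ are the adjacency, degree and all-ones matrices. For a vertex set $X$, $1_X$ is the coordinate projection. "W.h.p." means with probability tending to one as $n\to\infty$. The symbols $o_B(1)$ and $o_\delta(1)$ denote quantities that vanish as $B\to\infty$ or $\delta\to0$, uniformly in large $n$, with previously chosen parameters fixed.

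## 2 MODEL AND ALGORITHM

### 2.1 THE LATENT SPACE SETUP

Let $(\mathcal X,\nu)$ be a standard Borel probability space and let $W:\mathcal X^2\to[0,w]$ be symmetric and measurable. The graph $G=G_n$ has i.i.d. hidden types $\tau_i\sim\nu$ and, given the types, independent edges

$$A_{ij}\sim\mathrm{Bernoulli}\big(W(\tau_i,\tau_j)/n\big).$$

The label $\sigma_i\in[K]$ is a measurable function of $\tau_i$. This covers all sparse SBMs, as well as degree-corrected and latent space models with bounded parameters.

The local limit of $G_n$ is a random tree $\mathbb T$. Its root $o$ has type law $\nu$, and the children of a vertex of type $x$ form a Poisson process with intensity $W(x,y)\nu(dy)$. Let $\mathbb H$ be the space of square-integrable $\mathbb R^k$-valued functions of the rooted typed tree.

The *universal cover* of a graph at $i$ is the tree of non-backtracking walks from $i$. Its typed ball of radius $r$ is the *$r$-view* of $i$. Given a finite measurable partition of $\mathcal X$, two $r$-views are in the same *class* if they are isomorphic after types are replaced by their cells. A *simple function* is a finite linear combination of class indicators. Simple functions are dense in $\mathbb H$. Evaluating a simple function $\psi$ at every vertex of $G$ gives a vector $\psi^G$.

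### 2.2 THE GNN FRAMEWORK

A *message matrix* of width $k$ is a symmetric matrix $M$ with $k\times k$ blocks $M_{ij}$ that vanish unless $i=j$ or $i\sim j$. Copying the blocks to the universal cover of each component gives an operator $\tilde M$. We call $M$ *tame* if $\|\tilde M\|_{\rm op}\le1$. Every message matrix is tame after rescaling.

There is a local normalization that always gives a tame matrix. For arbitrary real scores $a_{ij}=a_{ji}$ on the edges, put

$$M_{ij}=\frac{a_{ij}\sqrt{1+a_{ij}^2}}{\sqrt{\kappa_i\kappa_j}},\qquad \kappa_i=1+\sum_{j\sim i}a_{ij}^2,\qquad M_{ii}=0. \tag{1}$$

To check this, root the cover and set $y_i=x_i/\sqrt{\kappa_i}$. An edge with child $i$, parent $j$ and score $a$ satisfies

$$2|a|\sqrt{1+a^2}\,|y_iy_j|\le(1+a^2)y_i^2+a^2y_j^2.$$

Summing over edges gives $|\langle x,\tilde Mx\rangle|\le\|x\|^2$. Formula (1) is a rescaled weighted Bethe Hessian (Watanabe & Fukumizu, 2009; Saade et al., 2014). For a constant score it is a multiple of the regularized normalized adjacency matrix (Dall'Amico et al., 2021), and we then denote it by $\hat A$.

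A network starts from constant features and applies a fixed finite sequence of layers of two kinds.

*Local layers* perform the update

$$x_i\leftarrow\alpha\Big(x_i,\ \sum_{j\sim i}\beta(x_i,x_j),\ \frac1n\sum_j\chi(x_j)\Big),$$

with $\alpha,\beta,\chi$ continuous and $\chi$ bounded. They include ReLU layers built from $I$, $D$ and $A$, and global pooling.

*Propagation layers* form (1) from continuous symmetric scores $a(x_i,x_j)$, draw a fresh $g\sim N(0,I_n)$, and append the feature

$$z=\sqrt n\,p_n(M)g. \tag{2}$$

Here $p_n$ approximates a continuous filter $f$ that vanishes on $[-1-2\epsilon_0,1+2\epsilon_0]$, for a fixed $\epsilon_0>0$. Specifically, $p_n$ is the Bernstein polynomial of $f$ on $[-b,b]$ of degree $\lceil2b^2\epsilon_0^{-2}\log n\rceil$, where $b=b(w)$ is the constant in Lemma 7. Thus (2) takes $O(\log n)$ rounds of message passing. It plays the role of the orthogonal iteration in [OCD], with a learned matrix, and it may be used several times.

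The functions $\alpha,\beta,\chi,a,f$ depend jointly continuously on a parameter $\theta$ in a compact metric space $\Theta$, with $\chi$ uniformly bounded. They do not depend on $n$. A final softmax gives $\Psi\in[0,1]^{n\times K}$. The risk on a labelled graph is

$$\mathcal R(G,\theta)=\mathbb E_g\min_{\pi\in\mathcal S_K}\frac1n\sum_i\big(1-\Psi_{i,\pi(\sigma_i)}\big),$$

where $\mathcal S_K$ is the set of permutations of $[K]$.

### 2.3 A ONE-GRAPH TRAINING SCHEME

> 1: Draw one labelled graph $G^{\rm train}$.
>
> 2: Choose $\hat\theta\in\Theta$ by any method, for example by gradient descent on $\mathcal R(G^{\rm train},\cdot)$.
>
> 3: Run the network with parameter $\hat\theta$ on an unlabelled graph of any size $n$, using that $n$ in (2).

**Algorithm 1:** Training at one size and testing at another.

## 3 THEORETICAL RESULTS

### 3.1 OUTLIERS OF ARBITRARY WEIGHTINGS

**Theorem 1.** *For every $w$, $k$ and $\epsilon>0$ there is $N_0$ such that, w.h.p., every tame matrix of width $k$ on $G_n$ has at most $N_0$ eigenvalues of modulus at least $1+\epsilon$.*

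**Remark 1.** The matrix may depend arbitrarily on the graph and the types. Local tree-likeness alone gives only the bound $o(n)$, as a disjoint union of many cubic graphs of large girth shows. The threshold cannot be lowered to $1$, since the identity matrix is tame.

The uniformity lets us apply the theorem along the trajectory of a nonlinear network.

**Corollary 2.** *Fix $w$, $k$ and $0<\gamma<\gamma'<1$. There is $N_1$ such that the following holds w.h.p. Take any $L$ differentiable one-hop message-passing layers of width $k$ whose Jacobians have norm at most $\gamma$ on every tree. At every input, the Jacobian of their composition on $G_n$ has fewer than $N_1$ singular values above $(\gamma')^L$.*

### 3.2 THE TREE LIMIT OF THE OUTLIERS

A *rule* specifies each block $M_{ij}$ as a function of the class of the $r$-view of $i$ with $j$ marked, for a fixed radius and partition. It may use the hidden types. A rule is *tame* if it gives a symmetric operator of norm at most one on every locally finite typed tree.

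A tame rule also acts on $\mathbb H$, by

$$(\mathbf M\psi)(\mathbb T,o)=\sum_vM_{ov}\,\psi(\mathbb T,v).$$

The norm of $\mathbf M$ can exceed one, because $v\mapsto\psi(\mathbb T,v)$ need not be square-summable.

**Theorem 3.** *Let $M$ be the matrix of a tame rule on $G_n$. The operator $\mathbf M$ is bounded and self-adjoint. Its spectrum outside $[-1,1]$ consists of isolated eigenvalues $\lambda_j$ of finite multiplicity, with orthonormal eigenfunctions $\phi_j$. Let $f$ be continuous and vanish on a neighborhood of $[-1,1]$, and let $\eta>0$. For all simple functions $\psi_j$ close enough to $\phi_j$ in $\mathbb H$, w.h.p.*

$$\Big\|f(M)-\frac1n\sum_jf(\lambda_j)\,\psi_j^G(\psi_j^G)^\top\Big\|\le\eta. \tag{3}$$

**Remark 2.** The outliers of $M$ therefore converge, with multiplicity, to those of $\mathbf M$. There are no spurious outliers, and each outlying eigenvector is asymptotically a local function of the graph and the hidden types. No positivity, symmetry between communities or rank condition is imposed on $W$.

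### 3.3 GENERALIZATION ACROSS SIZES

Define the *tree network* by running the same layers on $\mathbb T$. Pooling becomes expectation over $\mathbb T$, and (2) becomes

$$z=\sum_jf(\lambda_j)\xi_j\phi_j,$$

with fresh independent standard Gaussians $\xi_j$. The eigenpairs are those of the operator defined by the current attention weights. Let

$$\mathcal R_\infty(\theta)=\mathbb E_\xi\min_\pi\mathbb E_{\mathbb T}\big[1-\Psi_{o,\pi(\sigma_o)}\big].$$

**Theorem 4.** *For every model in Section 2.1 and every architecture in Section 2.2, $\mathcal R_\infty$ is continuous and*

$$\sup_{\theta\in\Theta}\big|\mathcal R(G_n,\theta)-\mathcal R_\infty(\theta)\big|\to0\quad\text{in probability}.$$

*Hence for every $\eta>0$ there is $n_0$ such that, whenever the training and test graphs both have at least $n_0$ vertices, Algorithm 1 satisfies*

$$\mathbb P\big(|\mathcal R(G^{\rm test},\hat\theta)-\mathcal R(G^{\rm train},\hat\theta)|>\eta\big)\le\eta.$$

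**Remark 3.** The training data do not grow with the test size, and no test labels are used. The proof applies to any bounded continuous vertex loss, including the truncated cross-entropy of [OCD].

We next allow an unlimited number of nonlinear layers, each with its own weights. Fix a width $k$, a constant score defining $\hat A$, and a 1-Lipschitz activation $\rho$ with values in $[-1,1]$. Consider layers

$$x\mapsto\rho\big(x\theta_0+\hat Ax\theta_1+n^{-1}Jx\theta_2+\mathbf 1\theta_3\big), \tag{4}$$

where $\|\theta_0\|_{\rm op}+\|\theta_1\|_{\rm op}\le\gamma<1$ and $\theta_2,\theta_3$ lie in fixed bounded sets. Unlike the layers in the oversmoothing theorem of Oono & Suzuki (2020), these can expand community directions.

**Theorem 5.** *For every $\eta>0$ there are $L_0$ and a finite list of simple functions such that the following holds w.h.p. For every depth $L\ge L_0$, all weights in (4), and every input in $[-1,1]^{n\times k}$, the output is within $\eta\sqrt n$ of $\psi^G$ for some $\psi$ in the list.*

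### 3.4 THE DETECTION THRESHOLD

Consider the SBM with $K\ge2$ equally likely communities and rates $w_{\rm in},w_{\rm out}$. Put

$$d=\frac{w_{\rm in}+(K-1)w_{\rm out}}K,\qquad\vartheta=\frac{w_{\rm in}-w_{\rm out}}{Kd}.$$

**Theorem 6.** *(a) If $d\vartheta^2\le1$, every network has $\mathcal R_\infty=1-1/K$, and the functions in Theorem 5 can be chosen not to depend on the labels. (b) If $d\vartheta^2>1$, some network with one propagation layer has $\mathcal R_\infty<1-1/K$.*

**Remark 4.** Recovery above this threshold is known from the spectral work cited in Section 1. Part (b) is included to show that Theorem 4 covers networks that solve the global problem. Part (a) applies to the layers (4) even when their input is the true labelling.

## 4 CONCLUSION

An arbitrary weighting of a sparse random graph amplifies boundedly many directions beyond its tree norm. For locally computed weights these directions are determined by the limiting tree, so the network's error transfers between sizes.

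We do not obtain useful numerical bounds on $N_0$ or $n_0$, and we do not show that gradient descent finds good parameters. Theorem 4 uses the specific global layer (2). The diverging degrees of [OCD] are outside our setting.

## A BASIC PROPERTIES OF TAME MATRICES

We use three standard properties, each valid w.h.p.

**(G1)** There is $t_0=t_0(w)\ge1$ such that every vertex set $X$ spans at most $t_0|X|$ edges. For every $t>1$ there is $\eta>0$ such that every $X$ with $|X|\le\eta n$ spans at most $t|X|$ edges. Both follow from the union bound $\sum_x[e(ew/2t)^t(x/n)^{t-1}]^x$ over set sizes $x$.

**(G2)** $\sum_i\deg(i)^4=O(n)$. In particular, for fixed $r$, the $r$-neighborhood of a sufficiently small fraction of the vertices is an arbitrarily small fraction.

**(G3)** For fixed $r$, all but $o(n)$ balls of radius $r$ are trees, and the frequency of each class converges to its probability under $\mathbb T$. This is local convergence of inhomogeneous random graphs (van der Hofstad, 2024).

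**Lemma 7.** *Put $b=2t_0-1$ and fix $k$ and $\epsilon>0$. Under (G1)–(G3), the following hold uniformly over tame $M$. Let $\Pi$ be the spectral projection of $M$ onto $\{|x|\ge1+\epsilon\}$.*

*(a) $\|M\|_{\rm op}\le b$ and $\operatorname{rank}\Pi=o(n)$.*

*(b) $\|1_X\Pi\|_{\rm op}\to0$ as $|X|/n\to0$.*

*(c) If $f$ is continuous and vanishes near $[-1,1]$, then $\|f(M)-f(M')\|_{\rm op}\to0$ as $\|M-M'\|^2/n\to0$, uniformly over tame $M'$.*

*Proof.* Let $H$ be an induced subgraph in which every set $X$ spans at most $t|X|$ edges, with $t\ge1$. By the fractional form of Hall's theorem, every edge can send total mass $1/t$ to its endpoints so that each vertex receives at most $1$. This is a fractional matching between edges and vertices, hence a mixture of matchings. The matched edges form a random subgraph $P$ that contains each edge with probability $1/t$ and has at most one cycle per component.

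Let $M_P$ retain the diagonal blocks of $H$ and the edges of $P$. The cover of a component of $P$ is a subtree of the cover of $G$, so the lift of $M_P$ has norm at most one. A component with one cycle has a $\mathbb Z$-periodic cover. Repeating a test vector over many periods shows that $\|M_P\|_{\rm op}\le1$ in this case too. Since $M_H=t\,\mathbb EM_P-(t-1)M_{\rm diag}$,

$$\|M_H\|_{\rm op}\le2t-1. \tag{5}$$

This gives the norm bound in (a). By (G3), $\operatorname{tr}M^{2j}\le kn+o(n)$ for each fixed $j$, which gives the rank bound.

For (b), fix $j$. If $|X|/n$ is small enough, apply (5) to the $j$-neighborhood of $X$, with $t$ close to one. This gives $\|M^j1_X\|_{\rm op}\le2$, and hence $\|\Pi1_X\|_{\rm op}\le2(1+\epsilon)^{-j}$.

For (c), let $X$ contain the vertices of degree above $\Delta$, their neighbors, and the endpoints of blocks of $M-M'$ of norm above $\xi$. Then $\|(M-M')1_{X^c}\|_{\rm op}\le(\Delta+1)\xi$. Choose $\Delta$ large, then $\xi$ small, then $\|M-M'\|^2/n$ small. The set $X$ is then small, so (b) shows that $\|(M-M')\Pi\|_{\rm op}$ is small.

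By polynomial approximation, $h(M')\Pi\approx h(M)\Pi$ in operator norm for every fixed continuous $h$. The same holds with the two matrices exchanged. Take $h$ equal to one on the support of $f$ and zero near $[-1,1]$, and take $\epsilon$ small. Then

$$f(M)\approx f(M)h(M')\approx f(M').\qquad\square$$

## B THE CAVITY IDENTITY AND RESAMPLING

In this section $M$ is tame and supported on vertices of degree at most $\Delta$. Covers and neighbors refer to the subgraph induced by these vertices. Let $|\lambda|\ge1+\epsilon$, and let $U\in\mathbb R^{nk\times N}$ have block rows $U_i\in\mathbb R^{k\times N}$.

Constants $C$ depend only on $w,k,\epsilon,\Delta$ and, in Appendix D, on the rule. Constants $C_s$ may also depend on an integer $s$. **None depends on $N$.**

For $l\sim i$, let $T_{l\to i}$ be the branch of the cover that contains $l$ when the edge $li$ is cut. Let $M_{l\to i}$ be the restriction of $\tilde M$ to this branch. Lift $U$ to the cover and define

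$$m_{l\to i}(U)=\lambda^{-s}(M_{l\to i}^sU)_l,\qquad \Gamma^{(s)}=\sum_{j<s}\lambda^{-j-1}\tilde M^j,$$

$$H_{ill'}=M_{li}\Big(\sum_{o\notin T_{l\to i}\cup T_{l'\to i}}\Gamma^{(s)}_{io}\Gamma^{(s)}_{oi}\Big)M_{il'},$$

$$q_i(U)=\sum_{l\ne l'}\big\langle m_{l\to i}(U),\,H_{ill'}\,m_{l'\to i}(U)\big\rangle.$$

The last sum is over ordered pairs of neighbors of $i$. We have $\|H_{ill'}\|_{\rm op}\le\epsilon^{-2}$. The form $q_i$ only pairs rows of $U$ that lie in *different* branches at $i$.

**Lemma 8.** *If $\|U\|^2=n$ and $\|(\lambda-M)U\|^2\le c^2n$ with $c\le1$, then*

$$\Big|\frac1n\sum_iq_i(U)-1\Big|\le C(1+\epsilon)^{-s}+C_sc,\qquad\frac1n\sum_i\sum_{l\sim i}\|m_{l\to i}(U)\|^2\le C+C_sc.$$

*Proof.* Put $e=(\lambda-M)U$ and

$$\Gamma=(\lambda-\tilde M)^{-1},\qquad\Gamma^{l\to i}=\big((\lambda-M_{l\to i})^{-1}\big)_{ll},\qquad\bar m_{l\to i}=U_l-\Gamma^{l\to i}M_{li}U_i.$$

Both resolvents have norm at most $1/\epsilon$, so $\sum\|\bar m_{l\to i}\|^2\le Cn$.

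Root the cover at $o$. If $l$ has parent $i$, the resolvent identity gives $\Gamma_{ol}=\Gamma_{oi}M_{il}\Gamma^{l\to i}$. Define $F_o=U_o$ and

$$F_l=\Gamma_{oi}M_{il}U_l-\Gamma_{ol}M_{li}U_i=\Gamma_{oi}M_{il}\bar m_{l\to i}.$$

Multiply the $(o,i)$ block of $\Gamma(\lambda-\tilde M)=I$ on the right by $U_i$. Subtract the $i$th block of $(\lambda-\tilde M)U=e$ multiplied on the left by $\Gamma_{oi}$. The diagonal terms cancel, leaving

$$F_i=\Gamma_{oi}e_i+\sum_{l\text{ child of }i}F_l.$$

Take squared norms and telescope over generations. The sum of $\|F_l\|^2$ over generation $j$ tends to zero, because $\Gamma_{o\cdot}$ is square-summable. Hence

$$\|U_o\|^2=\sum_i\Big[\sum_{l\ne l'}\langle F_l,F_{l'}\rangle+\|\Gamma_{oi}e_i\|^2+2\sum_l\langle\Gamma_{oi}e_i,F_l\rangle\Big],$$

where $l,l'$ range over children of $i$.

Sum over the vertices $o$ of the graph and reverse the walk from $o$ to $i$. The vertices $l,l'$ are children of $i$ exactly when $o$ lies in neither of their branches. Let $\bar H$ be defined like $H$, with $\Gamma$ in place of $\Gamma^{(s)}$. Bounding the terms with $e$ by Cauchy–Schwarz, we obtain

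$$\|U\|^2=\sum_i\sum_{l\ne l'}\langle\bar m_{l\to i},\bar H_{ill'}\bar m_{l'\to i}\rangle+O(Ccn). \tag{6}$$

It remains to truncate. We have $\|H-\bar H\|_{\rm op}\le C(1+\epsilon)^{-s}$. On the branch $T_{l\to i}$, the function $(\lambda-M_{l\to i})U$ equals $e$ plus a source $M_{li}U_i$ at $l$. Therefore

$$m_{l\to i}(U)=U_l-\sum_{j<s}\lambda^{-j-1}\big[(M_{l\to i}^j)_{ll}M_{li}U_i+(M_{l\to i}^je)_l\big].$$

Comparison with the Neumann series of $\Gamma^{l\to i}$ gives

$$\sum\|m_{l\to i}(U)-\bar m_{l\to i}\|^2\le\big(C(1+\epsilon)^{-2s}+C_sc^2\big)n.$$

Substituting into (6) proves both claims. $\square$

The factor $\lambda^{-s}$ makes $m_{l\to i}$ insensitive to perturbations of bounded norm. We use this to replace $U$ by a vector built from a graph with some vertices deleted.

Let $[U]_B$ be obtained by scaling down every block row of norm above $B$ to norm $B$. This map is 1-Lipschitz. Let $S$ contain each vertex independently with probability $\delta$. Let $S^*$ consist of those $i\in S$ whose $r$-ball in $G$ is a tree containing no other vertex of $S$.

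**Lemma 9.** *Assume (G1)–(G3). Choose $s$ large, then $B$ large and $r\ge2s+2$, and then $\delta$ small. Let $U$ be as in Lemma 8 with $c=\sqrt\delta$, where $M,U,\lambda$ do not depend on $S$. Let $M'$ be a tame matrix, depending on $S$, such that*

$$\mathbb E_S\|(M-M')U\|^2\le C\delta n, \tag{7}$$

*and let $\Pi'$ be its spectral projection onto $\{|x|\ge1+\epsilon/2\}$.*

*For large $n$, the following holds with probability at least $1/2$ over $S$. We have $|S|\le2\delta n$ and $|S\setminus S^*|\le o_\delta(1)\delta n$. Moreover, whenever $\|U'-\Pi'U\|^2\le\delta n$, the matrix $V=[U']_B$ satisfies*

$$\sum_{i\in S^*}q_i(V)\ge\frac{\delta n}2,\qquad\|V-U\|^2\le(o_B(1)+C\delta)n. \tag{8}$$

*Proof.* The matrix $U$ is within $2c\sqrt n/\epsilon$ of its projection onto the eigenvalues of $M$ of modulus at least $1+\epsilon/2$. At most $n/B^2$ of its block rows have norm above $B$. Lemma 7(b) therefore shows that $\bar U=[U]_B$ satisfies $\|U-\bar U\|^2\le(o_B(1)+C\delta)n$.

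The quadratic forms in Lemma 8 have norm at most $C_s$. With our order of choices,

$$\sum_iq_i(\bar U)\ge0.9n,\qquad\sum_{i,l}\|m_{l\to i}(\bar U)\|^2\le Cn,\qquad|q_i(\bar U)|\le C_sB^2.$$

By (G2) and (G3), $\mathbb E|S\setminus S^*|\le o_\delta(1)\delta n$. The inequalities of Chebyshev and Markov now give, with probability at least $1/2$, the stated bounds on $S$ together with

$$\sum_{i\in S^*}q_i(\bar U)\ge0.7\delta n,\qquad\sum_{i\in S}\sum_l\|m_{l\to i}(\bar U)\|^2\le C\delta n,\qquad\|(M-M')U\|^2\le C\delta n.$$

On this event,

$$\|U-\Pi'U\|\le\frac2\epsilon\|(\lambda-M')U\|\le C\sqrt{\delta n}.$$

Hence $E=V-\bar U$ satisfies $\|E\|^2\le C\delta n$, with $C$ independent of $s$. This gives the second bound in (8).

For $i\in S^*$, the messages $m_{l\to i}(E)$ read disjoint sets of rows, each row once. Since $\|M_{l\to i}\|_{\rm op}\le1$,

$$\sum_{i\in S^*}\sum_l\|m_{l\to i}(E)\|^2\le(1+\epsilon)^{-2s}C\delta n.$$

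By Cauchy–Schwarz, replacing $\bar U$ by $V$ changes $\sum_{S^*}q_i$ by at most $C(1+\epsilon)^{-s}\delta n$. This is at most $0.2\delta n$ for large $s$. $\square$

## C PROOFS OF THEOREM 1 AND COROLLARY 2

**Reduction to bounded degree.** Let $M^\Delta$ be the compression of $M$ to vertices of degree at most $\Delta$. It is tame, and (G2) makes $\|M-M^\Delta\|^2/n$ uniformly small for large $\Delta$.

Take a continuous $f$ equal to $0$ on $\{|x|\le1+\epsilon\}$ and $1$ on $\{|x|\ge1+2\epsilon\}$. By Lemma 7(c), we may choose $\Delta$ so that $\|f(M)-f(M^\Delta)\|_{\rm op}<1$. Then $M$ has at most $\operatorname{rank}f(M^\Delta)$ eigenvalues of modulus at least $1+2\epsilon$. It therefore suffices to treat the matrices of Appendix B.

Fix $s,B,r,\delta$ as in Lemma 9, and put $c=\sqrt\delta$. We will choose $N$ last. Suppose that some tame $M$ has more than $N(2b/c+1)$ eigenvalues of modulus at least $1+\epsilon$. Then $N$ of them lie in an interval of length $c$. Let $\lambda$ be one of these, and let $U$ consist of the corresponding orthonormal eigenvectors multiplied by $\sqrt{n/N}$. The hypotheses of Lemma 8 hold.

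**A list determined by the smaller graph.** Let $G'=G-S$. To form $M'$, set the rows and columns of $M$ in $S$ to zero, multiply by $1-c$, and round each entry toward zero to a multiple of $c/(k(\Delta+1))$. The rounding error has norm at most $c$, both on $G$ and on its cover. So $M'$ is tame and satisfies (7).

Given $G'$, there are at most $e^{C_\delta n}$ possibilities for $M'$, where $C_\delta$ does not depend on $N$. By Lemma 7(a), we need only consider those with $\operatorname{rank}\Pi'=o(n)$.

For each such $M'$, consider the matrices of norm at most $\sqrt n$ whose columns lie in the range of $\Pi'$. Fix a net of them with mesh $\min(\sqrt{\delta n},\sqrt{n/N})$. It has $e^{o(n)}$ points. A net point $U'$ nearest to $\Pi'U$ has $\|U'\|_{\rm op}\le2\sqrt{n/N}$, and scaling down rows preserves this bound.

Thus $V=[U']_B$ belongs to a list $\mathcal L(G')$ of at most $e^{(C_\delta+1)n}$ matrices, determined by $G'$, each of which satisfies

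$$\sum_{v,v'}\|V_vV_{v'}^\top\|^2=\|VV^\top\|^2\le16n^2/N. \tag{9}$$

**The list predicts the deleted edges.** Fix $V\in\mathcal L(G')$, and measure distance in the subgraph of $G'$ induced by its vertices of degree at most $\Delta$. Call two distinct vertices $l,l'$ *linked* if

$$\|V_vV_{v'}^\top\|>N^{-1/4}$$

for some $v$ within distance $s$ of $l$ and some $v'$ within distance $s$ of $l'$. By (9), there are at most $C_sn^2N^{-1/2}$ linked pairs.

Call $i\in S$ a *hit* if it is adjacent to both members of a linked pair. If $i\in S^*$ is not a hit, then $|q_i(V)|\le C_sN^{-1/4}$. In all cases $|q_i(V)|\le C_sB^2$. For large $N$, (8) therefore forces at least $\alpha n$ hits, where $\alpha=\delta/(4C_sB^2)$ does not depend on $N$.

Condition on the types, $S$ and $G'$. The neighborhoods in $G'$ of the vertices of $S$ are independent, and each vertex is a hit with probability at most $w^2C_sN^{-1/2}$. The probability that some member of the list has $\alpha n$ hits is at most

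$$e^{(C_\delta+1)n}\,2^n\,\big(w^2C_sN^{-1/2}\big)^{\alpha n}.$$

This tends to zero if $N$ is a sufficiently large constant.

On the other hand, if $G$ satisfies (G1)–(G3) and admits the supposed matrix $M$, Lemma 9 gives this event conditional probability at least $1/2$. Hence the probability that such an $M$ exists tends to zero. $\square$

**Proof of Corollary 2.** If $Y$ is the Jacobian of one layer, then

$$\gamma^{-1}\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$$

is tame of width $2k$. Fix $\gamma_1\in(\gamma,\gamma')$. All singular values of $Y$ are at most $b$, and by Theorem 1 at most $N_0$ exceed $\gamma_1$.

The product of the top $N_1$ singular values is submultiplicative. For the composition it is therefore at most $(b^{N_0}\gamma_1^{N_1-N_0})^L$. For large $N_1$ this is at most $(\gamma')^{LN_1}$. $\square$

## D PROOF OF THEOREM 3

First truncate the rule. If its radius is $r_0$, call a vertex *active* when every vertex within distance $r_0+1$ has degree at most $\Delta$, and compress to the active vertices. The result is again a tame rule. Steps 1 and 2 concern this truncated rule.

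**Step 1: every approximate outlier has a local component.** We claim that there are $c'>0$, a radius and a partition such that, w.h.p.,

$$|\lambda|\ge1+\epsilon,\quad\|(\lambda-M)u\|\le c'\|u\|\quad\Longrightarrow\quad\|Qu\|\ge c'\|u\|. \tag{10}$$

Here $Q$ projects onto the vectors that are constant on each class.

Normalize $\|u\|^2=n$. We apply Lemma 9 with $N=1$, taking $r$ so large that the $r$-ball of $i$ determines the form $q_i$. With $c'\le c/2$, we may take $\lambda$ from a fixed finite grid.

Let $M'$ be the matrix of the same rule on $G'=G-S$. Column $v$ of $M-M'$ vanishes unless $S$ meets a set of bounded size. If $v$ is inactive, take a path to a high-degree vertex together with $\Delta+1$ of that vertex's neighbors. If $v$ is active, take its $(r_0+2)$-ball and one such witness for each inactive neighbor. Thus (7) holds.

Now $M'$ is determined by $G'$ and the types. Taking a net in the range of $\Pi'$, we find that the vector $V$ in (8) belongs to a list of size $e^{o(n)}$ determined by these data.

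Let $q_i'$ be the form $q_i$ computed in the graph $G'+i$. It equals $q_i$ for $i\in S^*$. Given the types, $S$ and $G'$, the variables $q_i'(V)$, $i\in S$, are independent and bounded by $C_sB^2$. By Hoeffding's inequality, w.h.p. their sum is within $\delta n/10$ of its conditional mean for every $V$ in the list and every $\lambda$ in the grid. So (8) implies

$$\sum_{i\in S}\mathbb E\big[q_i'(V)\mid\tau,S,G'\big]\ge\delta n/4, \tag{11}$$

where $V$ is held fixed inside the expectation.

We now bound this mean. Let $\mathcal N$ be the random neighborhood of $i$ in $G'$. Let $t_l$ be the part of $q_i'(V)$ with first index $l$, computed with neighborhood $\mathcal N\cup\{l\}$. Independence of the edges gives

$$\mathbb E\,q_i'(V)=\mathbb E_{\mathcal N}\,\frac1n\sum_lW(\tau_i,\tau_l)\,t_l.$$

Vertices $l$ whose $r$-ball contains a cycle or meets $\mathcal N$ contribute $o(1)$. For the others, with $\mathcal N$ fixed,

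$$t_l=\sum_v\langle V_v,h(l,v)\rangle,$$

where $h(l,v)$ depends only on the class of the view of $l$ with $v$ marked. It vanishes unless $v$ is joined to $l$ by a path of length at most $s$ through vertices of degree at most $\Delta$. Also $\|h(l,v)\|\le C_sZ$, where $Z$ is the sum of $\|V_{v'}\|$ over vertices joined in this way to $\mathcal N$. Since $\|V\|\le2\sqrt n$, we have $\mathbb EZ\le C_s$, independently of $B$.

Replace $W$ by a step function $W'$ with values in $[0,w]$, on a finite partition refining that of the rule. By Cauchy–Schwarz and the law of large numbers, the cost averaged over $i\in S$ is at most $C_s\|W-W'\|_{L^2}+o(1)$.

What remains is $n^{-1}\langle V,\psi^{G'}\rangle$, up to $o(1)$, where

$$\psi(v)=\sum_lW'(\tau_i,\tau_l)h(l,v).$$

This function is constant on classes of radius $r+s$ and is bounded by $C_sZ$. The views in $G'$ and $G$ differ at only $o_\delta(1)n$ vertices. Using the second bound in (8), we conclude from (11) that

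$$\frac18\le C_s\Big(\frac{\|Qu\|}{\sqrt n}+\|W-W'\|_{L^2}+o_B(1)+o_\delta(1)\Big)+o(1).$$

Choose $W'$ and $B$ after $s$, and then choose $\delta$. This bounds $\|Qu\|/\sqrt n$ below by a positive constant. As in Appendix C, a graph violating (10) would make an event of probability $o(1)$ occur with conditional probability at least $1/2$. This proves (10).

**Step 2: the whole outlier space is local.** Use a partition of unity to write $f$ on $[-b,b]$ as a finite sum of continuous functions $f_j$. Each is supported in an interval of length $c'$ inside $\{|x|\ge1+\epsilon\}$, for a suitable $\epsilon$. Approximate each $f_j$ uniformly on $[-b,b]$ by a polynomial $P_j$.

The ranges of all the $P_j(M)Q$ consist of vectors constant on classes of some larger radius. Let $Q'$ project onto such vectors. If $Q'y=0$, then $QP_j(M)y=0$, and (10) gives

$$c'\|f_j(M)y\|\le\|Qf_j(M)y\|\le\|f_j-P_j\|_\infty\|y\|.$$

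Thus $\|f(M)(I-Q')\|_{\rm op}$ can be made arbitrarily small.

By Lemma 7(b), we may discard all but finitely many classes, each of positive probability. By Lemma 7(c), we may undo the truncation. Hence, for the original rule and any $\eta>0$, there is a fixed finite-dimensional space of simple functions whose projection $P$ satisfies, w.h.p.,

$$\|f(M)-Pf(M)P\|_{\rm op}\le\eta. \tag{12}$$

**Step 3: passage to the tree.** For simple $\psi$, the entries of $M\psi^G$ are bounded by a constant times $1+\deg$. By (G2) and (G3), $M\psi^G$ and $\mathbf M\psi$ are approximated in mean square by the same simple functions. Hence $\mathbf M$ is self-adjoint with norm at most $b$. Iteration and polynomial approximation give

$$n^{-1}\langle\psi^G,f(M)\psi'^G\rangle\to\langle\psi,f(\mathbf M)\psi'\rangle \tag{13}$$

for all simple $\psi,\psi'$.

By (12) and (13), $f(\mathbf M)$ is a norm limit of finite-rank operators. Since $f$ is arbitrary, this proves the assertion about the spectrum, and

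$$f(\mathbf M)=\sum_jf(\lambda_j)\,\phi_j\otimes\phi_j$$

is a finite sum. Enlarge the space in (12) to contain the $\psi_j$, and apply (13) on this finite-dimensional space. This gives (3) in operator norm. By Theorem 1, both matrices in (3) have rank bounded independently of $\eta$, so (3) also holds in Frobenius norm. $\square$

**An extension.** Suppose that tame matrices $M_n$ and a measurable assignment of blocks $M_{ov}$ on $\mathbb T$ are approximated by common tame rules. That is, for every $\eta>0$, some tame rule $M^\eta$ satisfies

$$\limsup_n\frac1n\|M_n-M^\eta_n\|^2\le\eta,\qquad\mathbb E\sum_v\|M_{ov}-M^\eta_{ov}\|^2\le\eta. \tag{14}$$

Lemma 7(c) transfers (12) from $M^\eta_n$ to $M_n$, and Step 3 is unchanged. So Theorem 3 also holds under (14).

## E PROOFS OF THEOREMS 4 AND 5

**Proof of Theorem 4.** Use partitions from a countable algebra that generates the Borel sets of $\mathcal X$. There are countably many rules obtained by applying (1) to rational simple scores. Every sequence of sizes has a subsequence along which, almost surely, (G1)–(G3), Theorem 1 and (12) hold eventually for all these rules, all rational accuracies and a countable dense set of filters.

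Fix such a deterministic sequence of graphs, and let $\theta_n\to\theta$. It suffices to show that $\mathcal R(G_n,\theta_n)\to\mathcal R_\infty(\theta)$. By compactness, this implies continuity of the limit and uniform convergence.

Say that features $x_n$ *track* a tree function $\zeta$ if, for every $\eta>0$, some simple $\psi$ satisfies

$$\mathbb E\big[\|\zeta-\psi\|\wedge1\big]\le\eta,\qquad\limsup_n\frac1n\sum_i\big(\|x_{n,i}-\psi_i^G\|\wedge1\big)\le\eta.$$

We prove the following by induction on $m$. If deterministic inputs $x_n$ track $\zeta$, then the expected loss of the last $m$ layers on $x_n$ converges to that of the tree network on $\zeta$. For $m=0$ this follows from (G3).

Suppose that the first of the $m$ layers is local. Outside a small fraction of the vertices, the degree is bounded and all features in the neighborhood are close to their simple approximations. The pooled mean also converges. By continuity, the output tracks the tree output, and the induction hypothesis applies.

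Suppose instead that it is a propagation layer. The same reasoning approximates the scores by rational simple scores outside a small fraction of the edges. Formula (1) is tame for all scores, and its entries are at most one in modulus. So (14) holds.

By (3) and Gram–Schmidt, there are orthogonal vectors $\phi_{j,n}$ of norm $\sqrt n$ that track $\phi_j$ and satisfy

$$\Big\|f_\theta(M_n)-\frac1n\sum_jf_\theta(\lambda_j)\phi_{j,n}\phi_{j,n}^\top\Big\|\to0.$$

The Bernstein polynomials $p_n$ of $f_{\theta_n}$ converge uniformly to $f_\theta$. By Hoeffding's inequality they are $O(1/n)$ on $[-1-\epsilon_0,1+\epsilon_0]$. Theorem 1 therefore gives

$$\|p_n(M_n)-f_\theta(M_n)\|^2\le O(1/n)+N_0\|p_n-f_\theta\|_\infty^2\to0.$$

Consequently

$$z=\sum_jf_\theta(\lambda_j)\xi_j\phi_{j,n}+e_n,\qquad\xi_j=\frac{\langle\phi_{j,n},g\rangle}{\sqrt n},\qquad\mathbb E\|e_n\|^2=o(n).$$

The $\xi_j$ are independent standard Gaussians. Along any deterministic sequence in which $\xi$ converges and $\|e_n\|=o(\sqrt n)$, the new features track those of the tree network. The induction hypothesis, the extended continuous mapping theorem and boundedness of the loss complete the step. $\square$

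**Proof of Theorem 5.** Choose $\epsilon$ with $\gamma_1=\gamma(1+\epsilon)<1$. Write $\hat A=h(\hat A)+f(\hat A)$, where $h$ clips to $[-1-\epsilon,1+\epsilon]$. By Theorem 3, every layer has the form

$$x\mapsto\rho\big(x\theta_0+h(\hat A)x\theta_1+\Phi_n\omega\big)+o(\sqrt n),$$

uniformly over weights and bounded inputs. The columns of $\Phi_n$ are $\mathbf 1$ and finitely many vectors $\phi_{j,n}$. The coefficient $\omega$ depends on $x$ and the weights, but lies in a fixed compact set.

With $\omega$ frozen, the main term is a $\gamma_1$-contraction in $x$. Run the last $L_0$ layers from zero input, with their actual coefficients $\omega$ frozen. The result differs from the true output by at most $(\gamma_1^{L_0}\sqrt k+o(1))\sqrt n$.

This shortened computation is uniformly Lipschitz, in the norm $\|\cdot\|/\sqrt n$, in its finitely many bounded parameters $(\theta_0,\theta_1,\omega)$. Take a finite net of these parameters. At each net point, polynomial approximation of $h$ shows that the output is close in mean square to a simple function. These functions form the list. $\square$

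## F PROOF OF THEOREM 6

The unlabelled tree $T$ is a Poisson$(d)$ Galton–Watson tree. Given $T$, the labels form a stationary Markov chain on it whose nontrivial eigenvalues all equal $\vartheta$.

**Part (a).** Suppose that the attention weights depend only on $T$. Then $\mathbf M$ preserves $\mathbb H_0=\{\psi:\mathbb E[\psi\mid T]=0\}$ and its orthogonal complement. For a simple $\psi\in\mathbb H_0$ of radius $r$ and a vertex $v$ at distance $\ell>2r$ from the root, the Markov property gives

$$|\mathbb E[\psi_o\psi_v\mid T]|\le C|\vartheta|^{\ell-2r}.$$

Tameness gives $\sum_v(M^j)_{ov}^2\le1$. By Cauchy–Schwarz,

$$|\langle\psi,\mathbf M^j\psi\rangle|^2\le C\sum_{\ell\le j}(d\vartheta^2)^\ell\le C(j+1).$$

The spectral measure of $\psi$ is therefore supported in $[-1,1]$. Such functions are dense in $\mathbb H_0$, so every $\phi_j$ depends only on $T$.

By induction, so does every feature of the tree network, and $\mathcal R_\infty=1-1/K$. The functions constructed for Theorem 5 depend only on $T$ for the same reason.

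**Part (b).** Let $\varphi$ be a function of the label with mean zero and variance one. Put $\mu=d\vartheta$, so that $\mu^2>d>1$. Let $A^{(\ell)}$ sum over vertices at distance $\ell$. The Kesten–Stigum martingale $\mu^{-\ell}A^{(\ell)}\varphi$ converges in $L^2$ to a function $y$. Conditioning on the root degree gives

$$\mathbb Ey^2=1+d\mu^{-2}\,\mathbb Ey^2,\qquad\mathbb E[(D-1)y^2]=d\,\mathbb Ey^2+1.$$

Let $H(t)=I-tA+t^2(D-I)$. For $\ell\ge2$ we have $AA^{(\ell)}=A^{(\ell+1)}+(D-I)A^{(\ell-1)}$, so $H(1/\mu)y=0$.

The quadratic $t\mapsto\mathbb E[y\,H(t)y]$ thus has the root $1/\mu$, and the product of its roots is $(d+1-d/\mu^2)^{-1}$. A double root would require $(\mu^2-d)(1-\mu^{-2})=0$, which is false. Hence the quadratic is negative at some $t\in(-1,1)$.

Take the constant score $a=t/\sqrt{1-t^2}$ in (1). Then

$$I-\mathbf M=(1-t^2)^{-1}\kappa^{-1/2}H(t)\kappa^{-1/2},$$

so $\kappa^{1/2}y$ has Rayleigh quotient above one. By Theorem 3, it is not orthogonal to some $\phi_j$ with $\lambda_j>1$. For large $\ell$, the same holds for $\kappa^{1/2}A^{(\ell)}\varphi$.

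Choose a filter with $f(\lambda_j)\ne0$, and use local layers to compute $z'=A^{(\ell)}\kappa^{1/2}z$. By symmetry of $A^{(\ell)}$, we have $\mathbb E_{\mathbb T}[z'\varphi]\ne0$ for almost every $\xi$. Use the logits $(\eta z',0,\dots,0)$ with $\eta$ small. With positive probability over $\xi$, the rows of the matrix

$$C_{xy}=\mathbb E_{\mathbb T}[\Psi_{o,y}\mid\sigma_o=x]$$

are then not all equal.

The accuracy averaged over permutations is always $1/K$. If all permutations had the same accuracy, $C_{xy}$ would be a sum of a function of $x$ and a function of $y$. Its rows, which each sum to one, would then be equal. So the best permutation has accuracy above $1/K$ with positive probability, and $\mathcal R_\infty<1-1/K$. $\square$
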